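\documentclass{amsart}
\usepackage[numbers]{natbib}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\credal}{{\mathcal{P}}}
\newcommand{\expe}{{\mathbb{E}}}
\newcommand{\uexpe}{{\overline{\expe}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title[Consistency of regret-based budgeted decision rules]{A short proof of consistency for regret-based budgeted decision rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When uncertainty is described by a set of probabilities, there may be more maximal options than a decision maker can examine. Nakharutai, Destercke and Troffaes proposed two rules that retain at most $k$ options, based on minimax and on maximin regret. They proved, by a separate argument for each, that these rules are weakly consistent with maximality: some maximal option is retained. We derive both results from a single inequality, which is immediate from the definition of dominance. The proof applies to every optimal set, so the conclusion holds however ties are broken. The same construction shows that suitable tie-breaking makes the maximin rule return maximal options only.
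\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that a decision maker must choose among finitely many acts, whose rewards depend on an unknown state of nature. If information about that state is scarce, she may prefer to work with a set of probabilities rather than commit to one of them~\cite{Walley91}. She can then discard an act whenever some other act has a higher expected reward under every probability in the set. The acts that survive are called maximal~\cite{Troffaes07}, and there can be very many of them.

To keep the output manageable, \citet{NDT22,NDT24} retain at most $k$ acts, chosen to minimize regret against an adversary who holds all the other acts. This gives a minimax or a maximin criterion, depending on who plays first. Their main guarantee is that both criteria are weakly consistent with maximality, meaning that the selection includes a maximal act~\cite[Theorems~2 and~6]{NDT24}.\footnote{Statements of \cite{NDT24} are numbered as in the arXiv version.} For the minimax criterion, their proof distinguishes cases according to the sign of the optimal value, and then applies a counting argument to the sets built by their algorithm. For the maximin criterion, it finds a pair of acts attaining the regret, exchanges one of them for a maximal act, and follows the effect of this exchange on each player.

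This paper gives one direct proof for both criteria. The idea is that if we retain no maximal act, then the adversary holds all of them, and so gains nothing from any act that we hand over. We can therefore replace all of our acts at once by acts that dominate them.

The rest of the paper proceeds as follows. \Cref{sec:preliminaries} defines maximality and the two rules. \Cref{sec:consistency} proves weak consistency, gives an example, and applies the same construction to strong consistency. \Cref{sec:conclusion} relates the argument to earlier work.

\section{Preliminaries and definitions}\label{sec:preliminaries}

We use the setting of \cite{NDT24}. Let $\Omega$ be a finite set of states, and let $\credal$ be a credal set, that is, a non-empty closed convex set of probability mass functions on $\Omega$. An act is a real-valued function on $\Omega$, and $A$ denotes a finite non-empty set of acts. For an act $f$, write
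\begin{equation}
\expe_p(f)\coloneqq\sum_{\omega\in\Omega}p(\omega)f(\omega)
\qquad\text{and}\qquad
\uexpe(f)\coloneqq\max_{p\in\credal}\expe_p(f).
\end{equation}
The maximum is attained because $\credal$ is compact.

An act $b$ \emph{dominates} an act $a$, written $b\succ a$, if $\expe_p(b)>\expe_p(a)$ for every $p\in\credal$. The \emph{maximal} acts of $A$ are those that no act of $A$ dominates, and they form the set $D_M(A)$. Since $\succ$ is transitive and irreflexive and $A$ is finite, repeatedly passing to a dominating act ends at a maximal one. So, for each $x\in A$, we can fix an act
\begin{equation}\label{eq:hat}
\hat x\in D_M(A)\quad\text{such that}\quad \hat x=x\ \text{ or }\ \hat x\succ x.
\end{equation}

For $\emptyset\neq S\subseteq A$, put $S'\coloneqq A\setminus S$. The minimax and maximin regrets of $S$ are
\begin{align}
mML(S,A)&\coloneqq\min_{a\in S}\max_{a'\in S'}\uexpe(a'-a),\\
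MmL(S,A)&\coloneqq\max_{a'\in S'}\min_{a\in S}\uexpe(a'-a),
\end{align}
with the convention $\max\emptyset=-\infty$.

\begin{definition}\label{def:rules}
Let $k\ge1$, and let $L$ be either $mML$ or $MmL$. A set is \emph{optimal} for $L$ if it minimizes $L(\cdot,A)$ among the non-empty subsets of $A$ with at most $k$ elements. The \emph{budgeted rule} $D^k_L$ returns $D_M(A)$ if $|A|\le k$ or if this minimum is negative. Otherwise, it returns an optimal set.
\end{definition}

There may be several optimal sets. In \cite{NDT24}, one of them is drawn at random, and is denoted by $S^*_k(A)$ for $mML$ and by $S^+_k(A)$ for $MmL$.

\begin{definition}
A rule $D$ is \emph{weakly consistent} with $D_M$ if $D(A)\cap D_M(A)\neq\emptyset$ for every $A$. It is \emph{strongly consistent} with $D_M$ if $D(A)\subseteq D_M(A)$ for every $A$.
\end{definition}

\section{Minimax and maximin criteria}\label{sec:consistency}

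\subsection{Weak consistency of both criteria}

We show that a set without maximal acts can be strictly improved for both criteria at the same time.

\begin{theorem}\label{thm:main}
Let $\emptyset\neq S\subseteq A$ with $S\cap D_M(A)=\emptyset$. Then there is a set $T\subseteq A$ such that $|T|=|S|$, $T\cap D_M(A)\neq\emptyset$,
\begin{equation}
mML(T,A)<mML(S,A)\quad\text{and}\quad MmL(T,A)<MmL(S,A).
\end{equation}
\end{theorem}

\begin{proof}
Let $T$ be any subset of $A$ of size $|S|$ that contains the maximal acts $\hat a$, $a\in S$. Take $a\in S$ and $x\in A$. Since $S$ has no maximal act, $\hat a\succ a$ and $\hat x\in S'$. By \cref{eq:hat}, we then have $\expe_p(x-\hat a)<\expe_p(\hat x-a)$ for every $p\in\credal$, and maximizing over $p$ gives
\begin{equation}\label{eq:key}
\uexpe(x-\hat a)<\uexpe(\hat x-a).
\end{equation}
Now minimize over $a$ and maximize over $x$, in either order:
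\begin{alignat*}{3}
mML(T,A)&\le\min_{a\in S}\max_{x\in A}\uexpe(x-\hat a)&&<\min_{a\in S}\max_{x\in A}\uexpe(\hat x-a)&&\le mML(S,A),\\
MmL(T,A)&\le\max_{x\in A}\min_{a\in S}\uexpe(x-\hat a)&&<\max_{x\in A}\min_{a\in S}\uexpe(\hat x-a)&&\le MmL(S,A).
\end{alignat*}
In each line, the first inequality holds because $\hat a\in T$ and $T'\subseteq A$, and the last because $\hat x\in S'$.
\end{proof}

Theorem~6 of \cite{NDT24} states that, for any $S\subseteq A$ of size $k\ge 1$, some $T\subseteq A$ of size $k$ contains a maximal act and satisfies $MmL(T,A)\le MmL(S,A)$. This follows by taking $T=S$ if $S$ contains a maximal act, and by \cref{thm:main} if it does not. The next corollary includes Theorem~2 and Corollaries~2, 3, 5 and~6 of \cite{NDT24}.

\begin{corollary}\label{cor:weak}
For every $k\ge1$, every optimal set for $mML$ or for $MmL$ contains a maximal act. Hence, however ties are broken, $S^*_k$, $S^+_k$, $D^k_{mML}$ and $D^k_{MmL}$ are weakly consistent with $D_M$, and they are strongly consistent when $k=1$.
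\end{corollary}

\begin{proof}
By \cref{thm:main}, a set without maximal acts is not optimal. Each of the four rules returns either an optimal set, which is a singleton when $k=1$, or the non-empty set $D_M(A)$.
\end{proof}

For the maximin criterion, the non-strict inequality in \cite[Theorem~6]{NDT24} shows that \emph{some} optimal set contains a maximal act. Random tie-breaking requires this of \emph{every} optimal set, which is what the strict inequality provides. The following example shows that exchanging a single act need not give a strict improvement.

\begin{example}
Let $\Omega$ have two states and let $\credal$ contain all probability mass functions, so that $\uexpe(f)$ is the larger coordinate of $f$. Let $A$ consist of
\[
a_1=(2,0),\qquad a_2=(0,2),\qquad a_3=(3,1),\qquad a_4=(1,3).
\]
Then $D_M(A)=\{a_3,a_4\}$, $\hat a_1=a_3$ and $\hat a_2=a_4$. The six sets of size two have the following maximin regrets:
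\[
\begin{array}{c|cccccc}
S&\{a_1,a_2\}&\{a_1,a_3\}&\{a_1,a_4\}&\{a_2,a_3\}&\{a_2,a_4\}&\{a_3,a_4\}\\ \hline
MmL(S,A)&1&2&1&1&2&-1
\end{array}
\]
The set $\{a_1,a_2\}$ has no maximal act, yet no single exchange lowers its regret. Replacing both acts, as in \cref{thm:main}, lowers it from $1$ to $-1$.
\end{example}

\subsection{Strong consistency of the maximin criterion}

The same replacement gives a further property of the maximin rule, which is not needed for the results above.

\begin{theorem}\label{thm:strong}
For every $k\ge1$, ties between optimal sets can be broken so that $D^k_{MmL}$ is strongly consistent with $D_M$.
\end{theorem}

\begin{proof}
Let $S$ be optimal for $MmL$, with value $\alpha$. We may assume that $\alpha\ge0$, since otherwise the rule returns $D_M(A)$. Every non-maximal $x\in A$ satisfies $\uexpe(x-\hat x)<0$, so $MmL(D_M(A),A)<0\le\alpha$, and optimality of $S$ forces $|D_M(A)|>k$. We can thus choose $T\subseteq D_M(A)$ of size $k$ containing $\hat a$ for all $a\in S$.

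For each $x\in A$, there is an $a\in S$ with $\uexpe(x-a)\le\alpha$: this holds by the definition of $\alpha$ if $x\in S'$, and with $a=x$ if $x\in S$. Then $\uexpe(x-\hat a)\le\alpha$ as well. Hence $MmL(T,A)\le\alpha$, so $T$ is optimal and the rule may return it.
\end{proof}

In the experiments of \cite[Section~5]{NDT24}, the set $S^+_k(A)$ consisted entirely of maximal acts in almost all runs. The exceptions had $k<|D_M(A)|$. In that case the adversary holds a maximal act, so the optimal value is non-negative, and \cref{thm:strong} shows that a different choice among the optimal sets would have avoided them.

\section{Discussion and conclusion}\label{sec:conclusion}

We have obtained the weak consistency of both budgeted rules from \cref{eq:key}. The proof of \cref{thm:main} uses only the definitions and the fact that, in a finite partial order, each element lies below a maximal one or is itself maximal. It needs no description of the optimal sets, no counting argument, no choice of acts attaining the regret, and no lemma on the sign or the monotonicity of the criteria. We have not revisited the algorithms and the complexity result of \cite{NDT24}.

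The only earlier proofs that we know of are those of \citet{NDT22,NDT24}. The closest is the proof of \cite[Theorem~6]{NDT24}, which already replaces one retained act by a maximal act that dominates it, and uses the monotonicity of $\uexpe(a'-a)$ in each act with respect to dominance. Passing to undominated alternatives is also a familiar reduction for related problems, such as regret-minimizing sets in databases~\cite{Nanongkai10} and setwise regret in recommendation~\cite{VB20,TW22}, and we claim no novelty for it. In those selection problems, however, the retained set is compared with a fixed collection of alternatives. Here it is compared with its own complement, which changes whenever the retained set does. What we add is to apply the map $x\mapsto\hat x$ to both players at once. For a set without maximal acts, this map sends every possible move of the adversary to a move that was already available to him. The change of complement then needs no analysis, and the order of play becomes irrelevant.

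\end{document}
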